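\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\symm}{{\mathbf S}}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\Expect}{{\mathbf E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MLA}{\mathrm{MLA}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}

\title{Inapproximability of 2-SUM and Limits of its Convex Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The 2-SUM problem asks for an ordering of $n$ variables that minimizes the sum of their squared distances, weighted by their similarities. It is the standard objective for seriation and can be solved exactly on noiseless data. We show that it is NP-hard to approximate within any constant factor, even for binary matrices with at most three ones per row. The proof is a recursive reduction from minimum linear arrangement, in which a quadratic objective is forced to behave like a linear one. We apply it to the hard instances recently obtained by OpenAI and Bonnet. With no complexity assumption, the same construction shows that the semidefinite relaxation of 2-SUM with spreading constraints has integrality gap $\Omega(\log\log n)$. The hardness result extends to $p$-SUM for every rational $p>1$.
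\end{abstract}

\maketitle

\section{Introduction}

We study how well one can approximate the {\em 2-SUM} problem
\begin{equation}\label{eq:2sum}
\begin{array}{ll}
\mbox{minimize} & f_A(\pi)=\sum_{i<j}A_{ij}(\pi(i)-\pi(j))^2\\
\mbox{subject to} & \pi\in\mathcal P,
\end{array}
\end{equation}
where $A$ is a symmetric nonnegative matrix of dimension $n$ and $\mathcal P$ is the set of permutations of $\{1,\ldots,n\}$. When $A_{ij}$ measures the similarity of two variables, a solution places similar variables close together on a line, which is the goal of {\em seriation}.

The problem appears in spectral graph theory \citep{JM92} and in envelope reduction for sparse matrices \citep{BPS95}, and \citet{GP97} proved that it is NP-hard. Noiseless seriation instances, called pre-R matrices, can be reordered by the spectral algorithm of \citet{ABH98}. \citet{FJBA13} showed that this reordering solves~\eqref{eq:2sum} for a large class of pre-R matrices, and \citet{LS15} extended this to all of them. For general matrices, \citet{BKRV00} obtained a polylogarithmic approximation ratio by semidefinite programming. \citet{FJBA13} proposed cheaper convex relaxations for noisy data, and asked for efficient relaxations whose ratio is nearly independent of the dimension. To our knowledge, nothing so far excluded a ratio fully independent of the dimension, or even an approximation scheme. We also know of no earlier unbounded integrality gap for the semidefinite relaxation with spreading constraints.

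More is known when the square in~\eqref{eq:2sum} is replaced by an absolute value. This is the minimum linear arrangement (MLA) problem, which can be approximated within $O(\sqrt{\log n}\log\log n)$ \citep{FL07,CHKR10}. \citet{RST12} ruled out constant ratios for MLA under the Small-Set Expansion Hypothesis. \citet{Bon26} recently did so under $\mathrm P\neq\mathrm{NP}$, building on the hardness of uniform sparsest cut \citep{OAI26}. These gaps do not carry over directly to 2-SUM. For a graph with $N$ vertices, $M$ edges and MLA value $\mu NM$, the 2-SUM value lies between $\mu^2N^2M$ and $\mu N^2M$. Even the gap between $\mu=O(\epsilon)$ and $\mu=\Omega(\sqrt\epsilon)$ given by small-set expansion disappears in this comparison. This is the quadratic loss of Cheeger's inequality, which separates hard cut problems from easy eigenvalue problems.

We prove two main results. First, 2-SUM is NP-hard to approximate within any constant factor, even on adjacency matrices of graphs of maximum degree three (Theorem~\ref{th:main}). The only hardness result we use is Theorem~\ref{th:bonnet}, which is taken from the two recent preprints just cited. Second, the semidefinite relaxation of 2-SUM with spreading constraints has integrality gap $\Omega(\log\log n)$, even after adding the valid inequalities given by all noiseless seriation instances (Theorem~\ref{th:gap}). This second result is independent of those preprints. Thus the word ``nearly'' cannot be dropped from the question of \citet{FJBA13}, for any polynomial time method, unless $\mathrm P=\mathrm{NP}$. Our bounds do not determine how fast the best ratio must grow.

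Both results come from one construction. A chain of $m$ unit springs stretched over a distance $x$ costs at least $x^2/m$. If each item used by the chain also has a price $\lambda^2$, the best total cost is about $2\lambda x$, which is {\em linear} in $x$. There are no prices in~\eqref{eq:2sum}, but a chain that crosses a block of variables must leave items inside it, and this dilutes the block. We build both the blocks and the items of the chains from copies of the previous instance, so that dilution compounds over the levels of a recursion and acts as a price. Recursive constructions in which long paths overload smaller copies were used for the bandwidth problem by \citet{CS89} and \citet{DFU11}, and the compounding of stretch over scales recalls \citet{BK98}. Those arguments only need to find one bad location, whereas here we must control an average.

Section~\ref{s:constr} describes the construction and bounds its optimal value from both sides. Section~\ref{s:hard} derives the hardness theorem and Section~\ref{s:relax} the integrality gap. The Appendix treats exponents other than two.

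\subsection*{Notation.}
We write $[n]=\{1,\ldots,n\}$ and $\symm_n$ for the symmetric matrices of dimension $n$. All 2-SUM instances are nonnegative with zero diagonal, their indices are called {\em items}, and a graph is identified with its adjacency matrix. The Laplacian of $A$ is $L_A$. A matrix is {\em pre-R} if, after a simultaneous permutation of rows and columns, the off-diagonal entries of each row are nonincreasing away from the diagonal. We write $\OPT(A)$ for the optimal value of~\eqref{eq:2sum}, and $\OPT^+(A)$ for the minimum over $\mathcal P$ of the padded objective
\[
f_A^+(\pi)=\sum_{i<j}A_{ij}(|\pi(i)-\pi(j)|+1)^2.
\]
For a function $\phi$ on $\reals$ and an integer $t\geq1$, the function $\avg{\phi}{t}$ is obtained by averaging $\phi$ over each window $[kt,(k+1)t)$, $k\in\mathbb Z$.

\section{2-SUM, linear arrangement \& dilution}\label{s:constr}

Throughout this section, we fix a loopless multigraph $G=(V,E)$ with $N\geq2$ vertices and maximum degree $\Delta$, an integer $M\geq\max\{1,|E|\}$, and two integers $r\geq2$ and $D\geq1$. We set
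\begin{equation}\label{eq:mu}
\MLA(G)=\min_\sigma\sum_{uv\in E}|\sigma(u)-\sigma(v)|,\qquad \mu=\frac{\MLA(G)}{NM}\in[0,1],\qquad \theta=\mu-\frac3N,
\end{equation}
where $\sigma$ ranges over the bijections from $V$ to $[N]$. We will build, in $D$ steps, a matrix whose 2-SUM value per item is at least of order $(D\theta)^2$. We then prove an upper bound of order $(D\mu)^2$ when $\mu$ is of order $1/r$, $D=r^2$ and $N\geq r$.

\subsection{Blow-ups, springs \& the recursion}

The construction uses two elementary operations.

\begin{definition}{\bf (Blow-ups and springs)}
For $A\in\symm_n$ and an integer $t\geq1$, the blow-up $A[t]$ is the matrix indexed by $[n]\times[t]$ with entries $A[t]_{(i,a),(j,a')}=A_{ij}/t^3$. Adding a spring of weight $w$ between two disjoint sets of items $S,S'$ means setting all the entries between $S$ and $S'$ equal to $w/(|S||S'|)$.
\end{definition}

The factor $t^{-3}$ keeps the cost per item essentially unchanged under blow-up.

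\begin{definition}{\bf (One step)}\label{def:step}
Given $A\in\symm_n$, let
\[
h=rMn,\qquad t=Dh,\qquad b=Ntn,\qquad \ell=2b/h.
\]
Orient the edges of $G$ arbitrarily. The matrix $\Phi(A)$ is formed from the following disjoint {\em parts}.
\begin{itemize}
\item For each $v\in V$, a {\em bead} $B_v$ of $b/N$ items, carrying a copy of $A[t]$.
\item For each $e\in E$, a chain of $\ell$ {\em grains} $P_{e,1},\ldots,P_{e,\ell}$ of $n$ items, each carrying a copy of $A$.
\end{itemize}
For each edge $e=(u,v)$, we add a spring of weight $1/(M^2n)$, called a {\em link}, between any two consecutive grains of its chain. We also add two springs of weight $D/(Mb)$, called {\em anchors}, one between $B_u$ and $P_{e,1}$ and one between $P_{e,\ell}$ and $B_v$. All other entries are zero.
\end{definition}

The beads contain $b$ items in total and the grains at most $M\ell n=2b/r$. The dimension $n'$ of $\Phi(A)$ therefore satisfies
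\begin{equation}\label{eq:dim}
b\leq n'\leq 2b.
\end{equation}
We let $A_0$ be the zero matrix of dimension one, set $A_k=\Phi(A_{k-1})$ for $k=1,\ldots,D$, and write $n_k$ for the dimension of $A_k$.

\begin{lemma}\label{lem:size}
We have $n_D\leq(2DrNM)^{2^D}$. The row sums of $A_D$ are at most $3$ and its nonzero entries are at least $n_D^{-3}$.
\end{lemma}
\begin{proof}
With $\Gamma=2DrNM$, inequality~\eqref{eq:dim} gives $\Gamma n'\leq(\Gamma n)^2$, which proves the first claim. It also gives $n_k\geq4^k$. Blow-ups do not increase row sums. A grain lies on two springs of weight at most $1$, and a bead on at most $M$ springs of weight at most $1/M$. One step thus adds at most $2/n$ to the largest row sum, and $2\sum_{k\geq0}4^{-k}\leq3$. Finally, if the nonzero entries of $A$ are at least $n^{-3}$, then those of $A[t]$ are at least $(tn)^{-3}\geq b^{-3}$. Links have entries $1/(M^2n^3)$ and anchors have entries $DN/(Mnb^2)$, and both are at least $b^{-3}$ because $Mn\leq b$.
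\end{proof}

\subsection{A lower bound on the optimum}\label{ss:lower}

To pass from a blow-up back to the original matrix, we need to allow items to be spread out on the line.

\begin{definition}{\bf (Layouts)}
A layout of $A\in\symm_n$ is a family $\rho=(\rho_1,\ldots,\rho_n)$ of compactly supported probability densities on $\reals$ with $\sum_i\rho_i\leq1$. We write $\rho_S=\sum_{i\in S}\rho_i$. The energy and the concentration of $\rho$ are
\[
\En_A(\rho)=\sum_{i<j}A_{ij}\iint(x-y)^2\rho_i(x)\rho_j(y)\,dx\,dy
\qquad\mbox{and}\qquad
\kappa(\rho)=\int\avg{\rho_{[n]}}{1}^2 .
\]
We call $\En^*(A)$ the infimum of the energy over all layouts.
\end{definition}

We always have $0\leq\kappa(\rho)\leq n$. A permutation $\pi$ defines a layout in which $\rho_i$ is the indicator function of $[\pi(i)-1,\pi(i))$. Its energy is $\sum_{i<j}A_{ij}((\pi(i)-\pi(j))^2+1/6)$, hence
\begin{equation}\label{eq:perm}
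\En^*(A)\leq\tfrac76\OPT(A).
\end{equation}

\begin{lemma}\label{lem:scale}
If $\rho$ is a layout of $A[t]$, then $\tilde\rho_i(x)=\sum_{a=1}^t\rho_{(i,a)}(tx)$ defines a layout of $A$, with
\[
\En_{A[t]}(\rho)=t\,\En_A(\tilde\rho)\qquad\mbox{and}\qquad\int\avg{\rho_{[n]\times[t]}}{t}^2=t\,\kappa(\tilde\rho).
\]
\end{lemma}
\begin{proof}
Each $\tilde\rho_i$ is a sum of $t$ functions of integral $1/t$, and $\sum_i\tilde\rho_i(x)=\rho_{[n]\times[t]}(tx)\leq1$. Both identities follow from the change of variables $x\mapsto tx$.
\end{proof}

Beads will be observed through windows of length $t$, and grains through windows of length one. The next lemma shows that concentration is lost whenever grains sit in a window occupied by beads. This holds even if the two never share a window of length one.

\begin{lemma}\label{lem:dilution}
Let $\beta,\delta\geq0$ be compactly supported measurable functions with $\beta+\delta\leq1$, and let $g=\avg{\beta}{t}$. Then
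\[
\int(\beta+\delta)^2\geq\int g^2+\int\delta^2+\int g^2\delta .
\]
\end{lemma}
\begin{proof}
Averaging is an orthogonal projection, so $\int\beta^2=\int g^2+\int(\beta-g)^2$. Since $\delta\leq1$ and $g\leq1$, we have pointwise
\[
(\beta-g)^2+2\beta\delta\geq\delta\left((\beta-g)^2+2\beta g\right)=\delta(\beta^2+g^2)\geq g^2\delta,
\]
and it remains to integrate.
\end{proof}

For the next two lemmas, we fix a layout $\rho$ of $\Phi(A)$. To the parts $S$ we associate independent random variables $X_S$ with densities $\rho_S/|S|$. A spring of weight $w$ between $S$ and $S'$ then contributes $w\,\Expect(X_S-X_{S'})^2$ to the energy, and we call $\mathcal S$ the total contribution of the links and anchors added in Definition~\ref{def:step}. Writing $\mathcal B$ for the union of the beads and $\mathcal G$ for the union of the grains, we set
\[
g=\avg{\rho_{\mathcal B}}{t},\qquad F(x)=\int_{-\infty}^xg,\qquad
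Z=\int g^2\rho_{\mathcal G}=n\sum_{\text{grains }P}\Expect\,g(X_P)^2 .
\]
The function $F$ is nondecreasing and $1$-Lipschitz. We first show that the chains are long when distances are measured by $F$.

\begin{lemma}\label{lem:mla}
We have $\sum_{uv\in E}\Expect|F(X_{B_u})-F(X_{B_v})|\geq Mb\theta$.
\end{lemma}
\begin{proof}
Let $F_0(x)=\int_{-\infty}^x\rho_{\mathcal B}$. The points $X_{B_v}$ are almost surely distinct, so they define a random ordering $\sigma$ of $V$. Given $X_{B_u}$ and $X_{B_v}$, each other bead $B_w$ contributes to $|F_0(X_{B_u})-F_0(X_{B_v})|$ exactly $b/N$ times the probability that $X_{B_w}$ falls between these two points. Hence
\[
\sum_{uv\in E}\Expect|F_0(X_{B_u})-F_0(X_{B_v})|\geq\frac bN\,\Expect\sum_{uv\in E}\left(|\sigma(u)-\sigma(v)|-1\right)\geq Mb\left(\mu-\frac1N\right).
\]
The functions $F$ and $F_0$ are nondecreasing and $1$-Lipschitz, and they agree on $t\mathbb Z$. Thus $|F-F_0|\leq t\leq b/N$, and replacing $F_0$ by $F$ loses at most $2Mb/N$.
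\end{proof}

We now show that the springs cost a linear function of these lengths, once $Z$ is given a price.

\begin{lemma}\label{lem:springs}
If $0\leq\lambda\leq D$, then $\mathcal S+\lambda^2Z\geq b\left(\lambda\theta-\lambda^2/(2D)\right)$.
\end{lemma}
\begin{proof}
If $|x-y|\leq t$, then $x$ and $y$ lie in the same window or in adjacent windows, so $|F(x)-F(y)|\leq\max\{g(x),g(y)\}|x-y|$. Otherwise, $|F(x)-F(y)|\leq(x-y)^2/t$. We use the arithmetic-geometric mean inequality in the first case, and $\lambda/t\leq1/(Mn)$ in the second, to get
\begin{equation}\label{eq:link}
\frac\lambda M|F(x)-F(y)|\leq\frac{(x-y)^2}{M^2n}+\frac{\lambda^2n}4\left(g(x)^2+g(y)^2\right)
\end{equation}
for all $x,y$. Since $F$ is $1$-Lipschitz, we also have
\begin{equation}\label{eq:anchor}
\frac\lambda M|F(x)-F(y)|\leq\frac{D(x-y)^2}{Mb}+\frac{\lambda^2b}{4DM}.
\end{equation}
For each edge $(u,v)$, we bound $|F(X_{B_u})-F(X_{B_v})|$ by the triangle inequality along its chain. We apply~\eqref{eq:link} to the links and~\eqref{eq:anchor} to the anchors, then take expectations and sum over $E$. Each grain lies on at most two links and there are at most $2M$ anchors, so Lemma~\ref{lem:mla} gives $\lambda b\theta\leq\mathcal S+\lambda^2Z/2+\lambda^2b/(2D)$.
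\end{proof}

The concentration is at most one per item, and by Lemma~\ref{lem:dilution} it must pay for the terms $Z$ of all $D$ levels at once. This gives the lower bound.

\begin{proposition}\label{prop:lower}
If $\theta\geq0$, then $\En^*(A_D)\geq D^2\theta^2n_D/20$.
\end{proposition}
\begin{proof}
Let $\lambda=D\theta/5\leq D$. For $A\in\symm_n$, define
\[
\psi(A)=\frac1n\inf_\rho\left(\En_A(\rho)+\lambda^2\kappa(\rho)\right).
\]
Consider a layout $\rho$ of $\Phi(A)$, and apply Lemma~\ref{lem:dilution} to $\beta=\avg{\rho_{\mathcal B}}{1}$ and $\delta=\avg{\rho_{\mathcal G}}{1}$. We have $\avg{\beta}{t}=g$, and $\int g^2\delta=Z$ because $g$ is constant on windows of length one. The square of a sum of nonnegative terms is at least the sum of their squares, so
\[
\kappa(\rho)\geq\sum_{v\in V}\int\avg{\rho_{B_v}}{t}^2+\sum_{\text{grains }P}\int\avg{\rho_P}{1}^2+Z .
\]
For a grain $P$, the energy inside $P$ plus $\lambda^2\int\avg{\rho_P}{1}^2$ is at least $|P|\psi(A)$ by definition. For a bead, the energy inside $B_v$ plus $\lambda^2\int\avg{\rho_{B_v}}{t}^2$ is at least $|B_v|\psi(A)$ by Lemma~\ref{lem:scale}. Adding these bounds and using Lemma~\ref{lem:springs}, we get
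\[
\En_{\Phi(A)}(\rho)+\lambda^2\kappa(\rho)\geq n'\psi(A)+\mathcal S+\lambda^2Z\geq n'\psi(A)+\tfrac9{50}D\theta^2b .
\]
Since $b\geq n'/2$, this shows that $\psi(\Phi(A))\geq\psi(A)+\frac9{100}D\theta^2$. As $\psi(A_0)\geq0$, we obtain $\psi(A_D)\geq\frac9{100}D^2\theta^2$. Finally, every layout of $A_D$ has concentration at most $n_D$, so $\En^*(A_D)/n_D\geq\psi(A_D)-\lambda^2\geq D^2\theta^2/20$.
\end{proof}

\subsection{An upper bound on the optimum}\label{ss:upper}

We now turn an optimal linear arrangement of $G$ into a good ordering of $A_D$. Each chain will drop grains at regular intervals on its way from one bead to the other, and its unused grains will be stored outside the beads. Given positions for the parts, the {\em extent} of a spring is the number of positions in the smallest interval containing both of its parts. We set
\begin{equation}\label{eq:gamma}
\eta=\frac1N+\frac{2\Delta}{rM}\qquad\mbox{and}\qquad\gamma=8r\mu+12+32D\eta^2 .
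\end{equation}

\begin{lemma}\label{lem:place}
The positions $1,\ldots,n'$ can be distributed among the parts of $\Phi(A)$, with $|S|$ positions for each part $S$, so that the following properties hold.
\begin{enumerate}
\item[(i)] Each grain occupies an interval, and the convex hulls of the beads are disjoint.
\item[(ii)] There are numbers $\alpha_v\in[0,1]$ with $\sum_v\alpha_v\leq N\mu/r$ such that, for each integer $m$, any $mt$ successive positions of $B_v$ lie in an interval of at most $(1+\alpha_v)mt$ positions.
\item[(iii)] The sum over all links and anchors of their weight times their squared extent is at most $\gamma b$.
\end{enumerate}
\end{lemma}
\begin{proof}
We view positions as unit segments, and first divide a {\em base line} $[0,n']$ into zones, one for each vertex, following an optimal linear arrangement $\sigma$ of $G$. The zone of $u$ consists of a segment of length $b/N$ holding $B_u$, followed by one {\em lot} for each edge leaving $u$. A lot is made of $\ell$ slots of length $n$. Each zone has length at most $b/N+\Delta\ell n=\eta b$. We call the multiples of $h$ {\em grid points}. All the lengths above are multiples of $n$, as is $h$, so no grid point is interior to a slot.

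For an edge $e=(u,v)$, let $I_e$ be the closed segment, possibly a single point, that separates the lot of $e$ from $B_v$. Let $k_e$ be the number of grid points in $I_e$. Since $I_e\subset(0,2b)$, we have $k_e<\ell$. We put the first $\ell-k_e$ grains of the chain in consecutive slots of its lot, running towards $I_e$ and ending in the slot adjacent to $I_e$. We then {\em insert} the remaining grains at the grid points of $I_e$, one per point, in order from the lot to $B_v$. Grains inserted at the same point follow each other in any order. At the end, we delete the empty slots, which can only shorten distances. Property (i) is clear.

For (ii), let $c_w\leq M$ be the number of edges $e$ such that $I_e$ contains the segment of $B_w$. The segment $I_e$ contains at most $|\sigma(u)-\sigma(v)|$ beads, so $\sum_wc_w\leq\mu NM$. Each grid point interior to $B_w$ receives exactly $c_w$ grains. A segment of length $mt$ has at most $mt/h$ interior grid points, so (ii) holds with $\alpha_w=c_wn/h=c_w/(rM)$.

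For (iii), note that each grid point receives at most $Mn\leq h/2$ items. Hence, for $x\geq h$, a closed segment of the base line of length at most $x$ has length at most $2x$ after the insertions, counting those at its endpoints.

The first grain of $e=(u,v)$ lies in the zone of $u$, and its last grain lies entirely within distance $h\leq b/N$ of $B_v$ on the base line. Each anchor thus spans a base segment of length at most $2\eta b$, and has extent at most $4\eta b$. The anchors contribute at most
\[
2M\cdot\frac D{Mb}\cdot(4\eta b)^2=32D\eta^2b .
\]

We call a link {\em short} if it joins two adjacent slots with no grid point between them, and {\em long} otherwise. Short links have extent $2n$, and contribute at most $M\ell\cdot4n^2/(M^2n)\leq4b$. A long link spans a base segment of length at most $h$. For the link leaving the lot, this holds because the first grid point of $I_e$ is at distance at most $h-n$ from the lot. Long links therefore have extent at most $2h$.

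It remains to count them. Let $J_e$ be the union of the lot of $e$, of $I_e$ and of the segment of $B_v$. The long links of $e$ correspond to distinct grid points of the lot or of $I_e$. These two form a segment of length at most $|J_e|-h$, so $e$ has at most $|J_e|/h$ long links. Now $J_e$ contains at most $|\sigma(u)-\sigma(v)|+1\leq2|\sigma(u)-\sigma(v)|$ beads, and lots of total length at most $2b/r$. Thus $\sum_e|J_e|\leq2Mb(\mu+1/r)$, and the long links contribute at most
\[
\frac{2Mb(\mu+1/r)}h\cdot\frac{4h^2}{M^2n}=8(r\mu+1)b .
\]
The three contributions add up to $\gamma b$.
\end{proof}

\begin{proposition}\label{prop:upper}
We have $\OPT^+(A_D)\leq D\gamma\,e^{3D\mu/r}\,n_D$.
\end{proposition}
\begin{proof}
Let $\pi$ minimize $f_A^+$, and place the parts of $\Phi(A)$ as in Lemma~\ref{lem:place}. We order each grain by $\pi$, at padded cost $\OPT^+(A)$. In each bead, we give the $\pi(i)$-th group of $t$ successive positions to the $t$ copies of $i$. By (ii), the copies of $i$ and $j$ in $B_v$ lie in an interval of at most $(1+\alpha_v)(|\pi(i)-\pi(j)|+1)t$ positions. The padded cost inside $B_v$ is thus at most
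\[
(1+\alpha_v)^2\,t\,\OPT^+(A)\leq(1+3\alpha_v)\,t\,\OPT^+(A).
\]
By (iii), the padded cost of the springs is at most $\gamma b\leq\gamma n'$. Summing these terms gives
\[
\frac{\OPT^+(\Phi(A))}{n'}\leq\left(1+\frac{3\mu}r\right)\frac{\OPT^+(A)}n+\gamma,
\]
and the result follows by induction from $\OPT^+(A_0)=0$.
\end{proof}

\section{Hardness of approximation}\label{s:hard}

We first remove the weights from $A_D$, then apply the bounds of Section~\ref{s:constr} to hard instances of MLA.

\subsection{Sparse binary matrices}\label{ss:sparse}

We replace each item by an expander, as in \citep{PY91,Bon26}. Let $A\in\symm_n$ have row sums at most $3$ and nonzero entries at least $n^{-3}$. Take an explicit cubic expander of suitable size \citep[Th.\,1.3]{Alo21} and subdivide each edge once, which changes the second Laplacian eigenvalue by at most a constant factor. This gives, in polynomial time, a simple graph $Q$ of maximum degree three on $T$ vertices, with $6n^3\leq T=O(n^3)$. At least $T/2$ of its vertices have degree two, and $\lambda_2(L_Q)\geq c_0$ for an absolute constant $c_0>0$.

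The graph $H(A)$ has vertex set $[n]\times[T]$, with a copy $Q_i$ of $Q$ on each set $\{i\}\times[T]$. We join $Q_i$ to $Q_j$ by $m_{ij}=\lfloor TA_{ij}/6\rfloor$ edges. Since $\sum_jm_{ij}\leq T/2$, we can choose these new edges so that together they form a matching on the vertices of degree two. Then $H(A)$ is a simple graph of maximum degree three. The choice of $T$ also ensures that $m_{ij}\geq TA_{ij}/12$.

\begin{lemma}\label{lem:sparse}
There is an absolute constant $c_1>0$ such that
\[
c_1T^3\En^*(A)\leq\OPT(H(A))\leq T^3\left(2n+\OPT^+(A)\right).
\]
\end{lemma}
\begin{proof}
For the upper bound, we give each $Q_i$ an interval and order these intervals by a minimizer $\pi$ of $f_A^+$. There are at most $2nT$ edges inside the copies, each of length at most $T$. An edge between $Q_i$ and $Q_j$ has length at most $T(|\pi(i)-\pi(j)|+1)$.

For the lower bound, let $\pi$ be an ordering of $H(A)$ of cost $f$. Let $a_i$ be the mean of $\pi$ on $Q_i$, and let $V_i=\sum_{x\in Q_i}(\pi(x)-a_i)^2$. The eigenvalue bound gives $\sum_iV_i\leq f/c_0$. For an edge $xy$ with $x\in Q_i$ and $y\in Q_j$, we have
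\[
(a_i-a_j)^2\leq3\left((\pi(x)-a_i)^2+(\pi(x)-\pi(y))^2+(\pi(y)-a_j)^2\right).
\]
The edges between copies form a matching, so $\sum_{i<j}m_{ij}(a_i-a_j)^2\leq3(1+1/c_0)f$. Viewing $\pi$ as an ordering of $A[T]$, we get
\[
T^2f_{A[T]}(\pi)=\sum_{i<j}A_{ij}\left(T(a_i-a_j)^2+V_i+V_j\right)\leq(36+39/c_0)f .
\]
On the other hand, \eqref{eq:perm} and Lemma~\ref{lem:scale} give $\frac76f_{A[T]}(\pi)\geq\En^*(A[T])\geq T\En^*(A)$.
\end{proof}

\subsection{The reduction}

The size of $A_D$ is polynomial only when $D$ is constant. We therefore need hard instances of MLA in which $\mu$ does not tend to zero with $N$. The following result provides them.

\begin{theorem}\label{th:bonnet}
{\bf \citep[Lem.\,4]{Bon26}, based on \citep{OAI26}.}
Let $c_2=40002$. For every integer $\tau\geq1$, there are a constant $W$ and a polynomial time algorithm mapping each 3-CNF formula to a loopless multigraph $G$, with $N\geq2$ vertices and at most $WN^2$ edges, such that the following holds.
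\begin{itemize}
\item If the formula is satisfiable, the vertices can be ordered so that at most $c_2N^2$ edges leave each prefix.
\item Otherwise, at least $\tau|S|(N-|S|)$ edges leave each vertex set $S$.
\end{itemize}
\end{theorem}

In \citep{Bon26}, the bound on the number of edges is the last line of the proof of Lemma~4. The satisfiable case is stated there in terms of a rooted binary tree with leaf set $V$, in which at most $c_2N^2$ edges are split along any branch. Reading the leaves from left to right gives the ordering above, since every edge leaving a prefix is split on the branch to the next leaf.

We can now prove the main result.

\begin{theorem}\label{th:main}
For every constant $C\geq1$, given a simple graph $H$ of maximum degree three and an integer $k$, it is NP-hard to distinguish $\OPT(H)\leq k$ from $\OPT(H)>Ck$. In particular, 2-SUM has no polynomial time constant factor approximation unless $\mathrm P=\mathrm{NP}$.
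\end{theorem}
\begin{proof}
Choose an integer $K$ with $c_1K^2/20>7000\,C$, and apply Theorem~\ref{th:bonnet} with $\tau=8c_2(K+3)$. Fix an integer $r\geq\max\{2,W\}$, and set $M=c_2rN^2$ and $D=r^2$. We can assume that $N\geq r$, since smaller instances are decided by enumeration. The cost of a linear arrangement is the sum over its prefixes of the number of edges leaving them. Hence $\MLA(G)\leq c_2N^3$ in the satisfiable case, and $\MLA(G)\geq\tau(N^3-N)/6\geq\tau N^3/8$ otherwise. In the notation of~\eqref{eq:mu}, the two cases give
\begin{equation}\label{eq:cases}
\mu\leq\frac1r\qquad\mbox{and}\qquad\mu\geq\frac{K+3}r
\end{equation}
respectively. We output $H=H(A_D)$ and $k=7000\,r^2n_DT^3$. Since $r$ and $D$ depend only on $C$, Lemma~\ref{lem:size} shows that $H$ is well defined and is computed in polynomial time.

In the first case, $\eta\leq3/r$, so $\gamma\leq8+12+288=308$. Proposition~\ref{prop:upper} gives $\OPT^+(A_D)\leq308\,e^3r^2n_D\leq6200\,r^2n_D$, and Lemma~\ref{lem:sparse} gives $\OPT(H)\leq k$. In the second case, $\theta\geq K/r$. Proposition~\ref{prop:lower} and Lemma~\ref{lem:sparse} then give $\OPT(H)\geq c_1K^2r^2n_DT^3/20>Ck$.
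\end{proof}

The reduction applies to any family of instances satisfying~\eqref{eq:cases} with $r$ constant. Under the Small-Set Expansion Hypothesis, \citet[Th.\,4.1]{WAPL14}, following \citet{RST12}, show that two cases are hard to distinguish for arbitrarily small fixed $\epsilon>0$. In the first, some ordering has $O(\epsilon|E|)$ edges leaving each prefix. In the second, every cut with at least $N/10$ vertices on each side has $\Omega(\sqrt\epsilon|E|)$ edges. Taking $M=|E|$ gives~\eqref{eq:cases} with $r=\Theta(1/\epsilon)$ and $K=\Theta(1/\sqrt\epsilon)$. Under that hypothesis, Theorem~\ref{th:main} thus also follows from refereed results alone.

Returning to seriation, we find that the exact solvability of 2-SUM on pre-R matrices leaves no constant factor guarantee under sparse adversarial noise.

\begin{corollary}
It is NP-hard to approximate 2-SUM within any constant factor on binary matrices of dimension $n$ that differ from a pre-R matrix in at most $3\sqrt n$ entries.
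\end{corollary}
\begin{proof}
Add to the graph $H$ above a disjoint path on $n_DT^3$ vertices. The optimal value does not decrease, and it increases by at most $k$. The new dimension is $n\geq n_DT^3\geq(n_DT)^2$. The graph $H$ accounts for at most $3n_DT$ nonzero entries, and erasing them leaves a pre-R matrix.
\end{proof}

\section{Convex relaxations}\label{s:relax}

We now use the same construction to obtain an unconditional lower bound for semidefinite relaxations.

\subsection{Spreading \& seriation constraints}

Lifting a permutation vector $\pi$ to $X=\pi\pi^T$ leads to the relaxation
\begin{equation}\label{eq:sdp}\tag{SDP}
\begin{array}{ll}
\mbox{minimize} & \Tr(L_AX)\\
\mbox{subject to} & \sum_{j\in S}(X_{ii}-2X_{ij}+X_{jj})\geq\frac1{12}|S|(|S|+1)(|S|+2),\quad S\subset[n],\ i\notin S,\\
& \Tr(L_RX)\geq\OPT(R),\quad\mbox{for all nonnegative pre-R matrices }R,\\
& X\succeq0,
\end{array}
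\end{equation}
in the variable $X\in\symm_n$. We write $\SDP(A)$ for its optimal value. The first constraints are the spreading constraints of \citet{BKRV00}, recalled in the appendix of \citep{FJBA13}. We add the second family to make the relaxation exact on every noiseless seriation instance, which only strengthens the result below. The constraints on triangle areas, which \citet{BKRV00} also use, are violated by $\pi\pi^T$ and are not included.

\begin{definition}{\bf (Spread families)}
A family of vectors $y_1,\ldots,y_n$ in a Euclidean space is spread if their pairwise distances are at least one and, for each $i$ and each $s\geq1$, the open ball of radius $s$ around $y_i$ contains at most $6s$ of them. For $A\in\symm_n$, we write $q_A(y)=\sum_{i<j}A_{ij}(\|y_i-y_j\|^2+1)$.
\end{definition}

\begin{lemma}\label{lem:feasible}
If $y$ is spread, then $\SDP(A)\leq36\sum_{i<j}A_{ij}\|y_i-y_j\|^2$.
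\end{lemma}
\begin{proof}
Let $X$ be the Gram matrix of the vectors $6y_i$, and let $d_{ij}=X_{ii}-2X_{ij}+X_{jj}$. The $m$-th nearest neighbor of $y_i$ is at distance at least $m/6$, so
\begin{equation}\label{eq:strong}
\sum_{j\in S}d_{ij}\geq1^2+2^2+\cdots+|S|^2\qquad\mbox{whenever }i\notin S .
\end{equation}
This implies the spreading constraints. Given a pre-R matrix $R$, relabel the items so that $R_{i,i+1}\geq R_{i,i+2}\geq\cdots\geq0$ for all $i$. Summing by parts and applying~\eqref{eq:strong} to the sets $\{i+1,\ldots,i+m\}$, we get $\sum_{j>i}R_{ij}d_{ij}\geq\sum_{j>i}R_{ij}(j-i)^2$. Summing over $i$ shows that $\Tr(L_RX)\geq\OPT(R)$, so $X$ is feasible.
\end{proof}

\subsection{The integrality gap}

In higher dimension, chains can go around the beads, so no dilution occurs. To make this precise, we first check that spread families can be blown up.

\begin{lemma}\label{lem:vecblow}
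If $y$ is spread, then so is the family $y[t]$ formed by the vectors $(ty_i,a)$ for $(i,a)\in[n]\times[t]$. Moreover, $q_{A[t]}(y[t])\leq t\,q_A(y)$.
\end{lemma}
\begin{proof}
Two copies of the same item are at distance at least one, and copies of different items are at distance at least $t$. A ball of radius $s\in[1,t]$ centered at one of the vectors thus contains at most $2s+1\leq3s$ of them. A ball of radius $s>t$ meets the copies of at most $6s/t$ items, so it contains at most $6s$ vectors. The last claim follows from $(a-a')^2+1\leq t^2$.
\end{proof}

\begin{lemma}\label{lem:vectors}
For $k=0,\ldots,D$, there is a spread family $y$, indexed by the items of $A_k$, such that $\|y_i\|\leq2n_k$ for all $i$ and $q_{A_k}(y)\leq8\gamma kn_k$.
\end{lemma}
\begin{proof}
For $k=0$, take the zero vector. Suppose that $y$ is given for $A=A_{k-1}$. We give each grain of $\Phi(A)$ a copy of $y$ with a zero coordinate appended, and each bead a copy of $y[t]$. This assigns to each item $x$ of a part $S$ a vector $z_x$ with $\|z_x\|\leq\sqrt5\,|S|$. Let $\xi(S)$ be the first position of $S$ in Lemma~\ref{lem:place}. Let $\zeta(S)=b/N$ if $S$ is a bead, and $\zeta(S)=0$ otherwise. We define
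\[
y'_x=(z_x,\xi(S),\zeta(S)),\qquad x\in S .
\]
Then $\|y'_x\|^2\leq6(b/N)^2+n'^2\leq4n'^2$.

By Lemma~\ref{lem:place}(i), the values of $\xi$ on two grains differ by at least $n$, and its values on two beads differ by at least $b/N$. The last coordinate separates beads from grains by $b/N\geq n$. All pairwise distances are thus at least one. Now consider an open ball of radius $s\geq1$ around $y'_x$, with $x\in S$. If $s\leq|S|$, the ball meets no other part, so it contains at most $6s$ vectors. If $s>|S|$, it meets at most $2s/n+1$ grains, which hold at most $3s$ items. It can then meet a bead only if $s>b/N$, in which case the beads it meets also hold at most $3s$ items. Hence $y'$ is spread.

By Lemma~\ref{lem:vecblow}, the pairs inside the parts contribute at most $(n'/n)q_A(y)$ to $q_{\Phi(A)}(y')$. A spring between $S$ and $S'$ has extent $L\geq|S|+|S'|$, so for $x\in S$ and $x'\in S'$ we have
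\[
\|y'_x-y'_{x'}\|^2+1\leq5L^2+L^2+L^2+1\leq8L^2 .
\]
By Lemma~\ref{lem:place}(iii), the springs contribute at most $8\gamma n'$, which completes the induction.
\end{proof}

The cost of the vector solution grows linearly with the number of levels, while the lower bound of Proposition~\ref{prop:lower} grows quadratically.

\begin{theorem}\label{th:gap}
There is a constant $c>0$ such that, for every large enough $n$, some graph $H$ with $n$ vertices and maximum degree three satisfies
\[
\OPT(H)\geq c\,(\log\log n)\,\SDP(H)>0 .
\]
\end{theorem}
\begin{proof}
Let $D\geq18$ and let $G$ be the complete graph on $N=D$ vertices, with $M=N(N-1)/2$ and $r=2$. Then $\mu=(N+1)/(3N)$, so $\theta\geq1/6$. We also have $\eta=3/D$, so $\gamma\leq44$. Let $H=H(A_D)$. Proposition~\ref{prop:lower} and Lemma~\ref{lem:sparse} give
\[
\OPT(H)\geq c_1D^2n_DT^3/720 .
\]
Take the family $y$ given by Lemma~\ref{lem:vectors} for $A_D$, and assign the spread family $y[T]$ to the vertices of $H$. An edge inside some $Q_i$ has squared length at most $T^2$. An edge between $Q_i$ and $Q_j$ has squared length at most $T^2(\|y_i-y_j\|^2+1)$. Lemma~\ref{lem:feasible} therefore gives
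\[
\SDP(H)\leq36\,T^3\left(2n_D+q_{A_D}(y)\right)=O(Dn_DT^3),
\]
and the spreading constraints with $|S|=1$ show that $\SDP(H)>0$. The ratio of the two values is thus $\Omega(D)$.

The graph $H$ has $O(n_D^4)$ vertices, so by Lemma~\ref{lem:size} we can choose $D=\Theta(\log\log n)$ such that it has at most $n$ vertices. To reach exactly $n$, we add isolated vertices and give them vectors at distance at least $n$ from all the others. The family remains spread, and both bounds still hold.
\end{proof}

\section{Appendix}

The $p$-SUM problem of \citet{JM92} minimizes $\sum_{i<j}A_{ij}|\pi(i)-\pi(j)|^p$ over $\mathcal P$. Constant factor approximation is NP-hard at the two ends of this scale, which are MLA \citep{Bon26} and bandwidth \citep{DFU11}. Our construction covers the exponents in between.

\begin{theorem}
For every rational $p>1$, it is NP-hard to approximate $p$-SUM within any constant factor on simple graphs of maximum degree three.
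\end{theorem}
\begin{proof}
Let $p'=p/(p-1)$. Implicit constants below depend only on $p$. We replace squares by $p$-th powers of absolute values in $f_A$, $f_A^+$ and $\En_A$, and by $p'$-th powers in $\kappa$ and $Z$. The entries of $A[t]$ become $A_{ij}/t^{p+1}$. Links get weight $w=n/(Mn)^p$ and anchors get weight $w'=(D/b)^{p-1}/M$. Lemmas~\ref{lem:size} and~\ref{lem:scale} hold with the same proofs, the nonzero entries now being at least $n_D^{-p-1}$, and~\eqref{eq:perm} holds with $2^p$ in place of $7/6$. Lemma~\ref{lem:mla} and the placement of Lemma~\ref{lem:place} do not involve the exponent.

{\em Dilution.} We claim that there is a constant $c\in(0,1]$ such that, for all $\beta,\delta,g\in[0,1]$,
\[
\left[(\beta+\delta)^{p'}-\beta^{p'}-\delta^{p'}\right]+\left[\beta^{p'}-g^{p'}-p'g^{p'-1}(\beta-g)\right]\geq c\,g^{p'}\delta .
\]
Both brackets are nonnegative. If $\beta\leq g/2$, the second is $\Omega(g^{p'})$ by strict convexity and homogeneity. If $\beta>g/2$, we use the fact that the first bracket is nondecreasing in $\delta$. Replacing $\delta$ by $\beta\delta$ shows that it is at least
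\[
\beta^{p'}\left((1+\delta)^{p'}-1-\delta^{p'}\right)\geq(p'-1)\beta^{p'}\delta,
\]
which proves the claim. When $g=\avg{\beta}{t}$, the term $g^{p'-1}(\beta-g)$ has integral zero. Lemma~\ref{lem:dilution} thus becomes
\[
\int(\beta+\delta)^{p'}\geq\int g^{p'}+\int\delta^{p'}+c\int g^{p'}\delta .
\]

{\em Lower bound.} Let $0\leq\lambda\leq D$. We use $a^{p-1}s\leq a^p+s^p$, valid for $a,s\geq0$, in place of the arithmetic-geometric mean inequality. Inequalities~\eqref{eq:link} and~\eqref{eq:anchor} become
\begin{align*}
\frac{\lambda^{p-1}}M|F(x)-F(y)|&\leq w|x-y|^p+n\lambda^p\left(g(x)^{p'}+g(y)^{p'}\right),\\
\frac{\lambda^{p-1}}M|F(x)-F(y)|&\leq w'|x-y|^p+\frac{b\lambda^p}{DM}.
\end{align*}
Summing along the chains gives $\mathcal S+2\lambda^pZ\geq b(\lambda^{p-1}\theta-2\lambda^p/D)$. Suppose that $\theta\geq0$, take $\lambda=cD\theta/12$, and define $\psi$ using $\En_A+\lambda^p\kappa$. The proof of Proposition~\ref{prop:lower} shows that each step increases $\psi$ by at least $\frac c4(\lambda^{p-1}\theta-2\lambda^p/D)$. Hence
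\[
\frac{\En^*(A_D)}{n_D}\geq\frac c4\left(D\theta\lambda^{p-1}-2\lambda^p\right)-\lambda^p\geq\lambda^p=\Omega((D\theta)^p).
\]

{\em Upper bound.} Suppose that $\mu\leq1/r$, $D=r^2$ and $N\geq r$. In the placement of Lemma~\ref{lem:place}, the anchors cost $O(D^{p-1}\eta^pb)$, the short links $O(b/r)$ and the long links $O(r^{p-1}(\mu+1/r)b)$. Each of these terms is $O(r^{p-2}b)$. Since $(1+\alpha)^p\leq1+2^p\alpha$ on $[0,1]$, the proof of Proposition~\ref{prop:upper} gives $\OPT^+(A_D)=O(r^pn_D)$.

{\em Removing the weights.} We build $H(A_D)$ as in \S\ref{ss:sparse}, now with $6n_D^{p+1}\leq T=O(n_D^{p+1})$. The integers $m_{ij}$ can be computed in polynomial time because $p$ is rational. Expanders satisfy the $\ell_p$ Poincar\'e inequality \citep{Mat97}, which states that for every $\phi:V(Q)\to\reals$ with mean $a$,
\[
\sum_{x\in V(Q)}|\phi(x)-a|^p=O\Big(\sum_{xy\in E(Q)}|\phi(x)-\phi(y)|^p\Big).
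\]
We use it in place of the eigenvalue bound, with $V_i=\sum_{x\in Q_i}|\pi(x)-a_i|^p$. As in Lemma~\ref{lem:sparse}, an ordering $\pi$ of $H(A)$ of cost $f$ then satisfies
\[
T^pf_{A[T]}(\pi)\leq3^{p-1}\sum_{i<j}A_{ij}\left(T|a_i-a_j|^p+V_i+V_j\right)=O(f),
\]
so that lemma holds with $T^{p+1}$ in place of $T^3$.

The two cases of~\eqref{eq:cases} therefore give optimal values $O(r^pn_DT^{p+1})$ and $\Omega(K^pr^pn_DT^{p+1})$ respectively, and $K$ can be taken arbitrarily large.
\end{proof}

\end{document}
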